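# Comparing Tails: A Short Proof of the Truncated Horizon Policy Search Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Sun, Bagnell and Boots (2018): if costs are shaped by an $\epsilon$-accurate cost-to-go oracle, then a policy that minimizes the first $k$ shaped costs from every state is within $2\gamma^k\epsilon/(1-\gamma^k)$ of optimal. The proof stays inside the reshaped problem. There the hypothesis, once rearranged, says that the learner's loss is at most the difference of two discounted tails, and one estimate of this difference gives the theorem. No intermediate policy, Bellman operator, contraction lemma or unrolled recursion is needed. A two-state example shows that every inequality in the proof can hold with equality.

## 1 Introduction

Reinforcement Learning (RL) is difficult in part because an action must be judged by its consequences over a long horizon. Imitation Learning (IL) methods such as AggreVaTe (Ross and Bagnell, 2014) leave this judgment to a cost-to-go oracle and optimize a single step, which exposes them to the oracle's mistakes. Sun et al. (2018) connected the two approaches through Truncated Horizon Policy Search (THOR), in which the learner shapes the costs with the oracle and optimizes $k$ steps. Their main result, Theorem 3.2 of their paper, bounds the resulting loss by $O(\gamma^k\epsilon/(1-\gamma^k))$, where $\gamma$ is the discount factor and $\epsilon$ is the oracle's error.

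In this work we derive that theorem from an elementary fact about truncation. Suppose that the values of two policies all lie in an interval of length $R$, and that the first policy pays no more than the second during the first $k$ steps. Then it pays at most $\gamma^kR$ more in total. Shaping makes the interval short: if $L$ is the learner's largest loss, then the shaped values of the learner and of the optimal policy all lie in $[-\epsilon,L+\epsilon]$. Hence $L\le\gamma^k(L+2\epsilon)$, which is the theorem. Appendix B gives the complete proof in one paragraph.

### 1.1 Related Work and Our Contribution

For $k=1$ the theorem is the classical loss bound for greedy policies (Singh and Yee, 1994; Bertsekas and Tsitsiklis, 1996, Proposition 6.1). Rawat (2026) gives a recent exposition of its usual proof. For policies that repeat a $k$-step plan, the bound is the error-free case $m=k$ of Theorem 2 of Scherrer and Lesner (2012), and Lesner and Scherrer (2013) study the tightness of such bounds. Bounds of the same form appear in model predictive control (Lowrey et al., 2018; Bhardwaj et al., 2021). Ng (2003) and Cheng et al. (2021) shorten the horizon of a shaped problem by lowering its discount factor. The shortest earlier proof we know is the classical contraction argument applied to $k$ steps at once, which we write out in Section 4.

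Our ingredients are known. The effect of shaping on value functions is due to Ng et al. (1999). Bounding a discounted tail by the range of the values is the standard effective-horizon estimate (e.g., Kearns and Singh, 2002). Examining a state of largest loss is the device of Singh and Yee (1994). Our contribution is to combine them so that no error decomposition has to be constructed. We claim a simpler derivation, and no novelty for the bound or its constant.

## 2 Preliminaries

As in Sun et al. (2018), let $\mathcal M_0$ be a Markov Decision Process (MDP) with finitely many states and actions, and with discount factor $\gamma\in(0,1)$. The cost $c_t$ at time $t$ may be random; its distribution depends on the state and action $(s_t,a_t)$ and has finite mean. Policies may be stochastic, and are stationary unless we say otherwise. We write $\mathbb E^\pi_s$ for expectation along a trajectory of $\pi$ with $s_0=s$, and set

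$$
V^\pi(s)=\mathbb E^\pi_s\Big[\sum_{t=0}^\infty\gamma^tc_t\Big],\qquad J(\pi)=\mathbb E_{s\sim v}\big[V^\pi(s)\big],
$$

where $v$ is an initial distribution. Let $\pi^*$ be an optimal policy and $V^*=V^{\pi^*}$. A cost-to-go oracle is a real function $\hat V^e$ on the states.

### 2.1 Cost Shaping

The reshaped MDP $\mathcal M$ has the dynamics of $\mathcal M_0$ and the costs

$$
c'_t=c_t+\gamma\hat V^e(s_{t+1})-\hat V^e(s_t).
$$

The oracle terms telescope in a discounted sum, so the value of $\pi$ in $\mathcal M$ is

$$
W^\pi=V^\pi-\hat V^e. \tag{1}
$$

In particular, the gap between two policies is the same in both MDPs.

### 2.2 The Truncated Objective

Fix $k\ge1$. The *$k$-step disadvantage* of $\pi$ is the expected discounted sum of its first $k$ shaped costs. After telescoping, it is

$$
D^\pi(s)=\mathbb E^\pi_s\Big[\sum_{t=0}^{k-1}\gamma^tc_t+\gamma^k\hat V^e(s_k)\Big]-\hat V^e(s). \tag{2}
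$$

This is the objective in the theorem of Sun et al. (2018), with time indexed from zero. We call the quantity inside the brackets the *score* of a trajectory.

## 3 Effect of Truncation in the Reshaped MDP

We begin with how much an imperfect oracle can cost a learner that minimizes Eq. (2).

**Theorem 3.1.** *For every $k\ge1$, $\gamma\in(0,1)$ and $\epsilon>0$, there are a two-state MDP, an initial state, an oracle with $|\hat V^e-V^*|=\epsilon$ at both states, and a policy $\hat\pi$ minimizing Eq. (2) at both states, such that*

$$
J(\hat\pi)-J(\pi^*)=\frac{2\gamma^k}{1-\gamma^k}\,\epsilon .
$$

The construction, given in Appendix A, adapts the standard example for $k=1$ (Bertsekas and Tsitsiklis, 1996, Section 6.1). The learner pays to remain in a state whose cost-to-go the oracle underestimates.

### 3.1 Bounding the Loss

The main theorem says that nothing worse can happen.

**Theorem 3.2** (Sun et al., 2018). *Let $k\ge1$ and suppose that $|\hat V^e(s)-V^*(s)|\le\epsilon$ for all $s$. Let $\hat\pi$ minimize Eq. (2) at every state, or merely satisfy $D^{\hat\pi}(s)\le D^{\pi^*}(s)$ for all $s$. Then, for every initial distribution,*

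$$
J(\hat\pi)-J(\pi^*)\le\frac{2\gamma^k}{1-\gamma^k}\,\epsilon .
$$

The proof is in Appendix B. In $\mathcal M$, the total cost of a policy is its objective $D^\pi$ plus a tail. The learner does at least as well as $\pi^*$ on the objective, so only the two tails need to be compared.

The original statement assumes $k>1$ and an error of $\Theta(\epsilon)$, and concludes with $O(\gamma^k\epsilon/(1-\gamma^k))$. It follows on replacing $\epsilon$ by $C\epsilon$, where $C$ is the implied upper constant. The factor $2$ is also the one obtained in the original proof, and by Theorem 3.1 it cannot be lowered.

### 3.2 Existence of a Minimizer

Sun et al. (2018) assume that a single policy minimizes Eq. (2) at all states. Among stationary policies this can fail, even with a tabular representation, as the remark in Appendix A shows.

Our proof uses stationarity only to know that a policy starts afresh at time $k$. It therefore applies unchanged to policies that cycle through $k$ decision rules. This class contains $\pi^*$, and backward induction with terminal cost $\hat V^e$ always produces a simultaneous minimizer in it. We make no claim about a controller that replans after every step, since it need not follow the plan that was scored.

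## 4 Connection to Earlier Proofs

The proof of Sun et al. (2018) works in $\mathcal M_0$. It adds and subtracts the value of an intermediate policy, which follows $\hat\pi$ for $k$ steps and $\pi^*$ afterwards. It then exchanges $V^*$ for $\hat V^e$ in two separate inequalities, applies the hypothesis, unrolls the resulting recursion and sums a geometric series.

The contraction proof is shorter. It introduces the Bellman operators $T_\pi f(s)=\mathbb E^\pi_s[c_0+\gamma f(s_1)]$ and checks that $T_\pi^k$ fixes $V^\pi$, is a $\gamma^k$-contraction in the maximum norm, and satisfies $T_\pi^k\hat V^e=D^\pi+\hat V^e$. It then inserts two terms:

$$
V^{\hat\pi}-V^*=\big(T_{\hat\pi}^kV^{\hat\pi}-T_{\hat\pi}^k\hat V^e\big)+\big(T_{\hat\pi}^k\hat V^e-T_{\pi^*}^k\hat V^e\big)+\big(T_{\pi^*}^k\hat V^e-T_{\pi^*}^kV^*\big).
$$

The middle bracket is nonpositive, the outer brackets are bounded by contraction, and the triangle inequality relates $\|V^{\hat\pi}-\hat V^e\|_\infty$ to the loss.

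In $\mathcal M$ the oracle becomes the zero function, and this preparation is unnecessary. The hypothesis is already an inequality between the loss and the tails, and the only estimate needed is that an average lies between the extremes of what is averaged. The two arguments are closely related: the outer brackets above are, up to sign, our two tails, and both proofs end at $L\le\gamma^k(L+2\epsilon)$. The saving over the contraction proof is therefore modest. It consists in removing the operators, their properties and the decomposition, while the underlying inequality stays the same.

## 5 Conclusion

The guarantee for THOR is the ordinary truncation estimate, applied in an MDP where the relevant values span at most the learner's loss plus twice the oracle's error. This gives a one-paragraph proof with the best possible constant. It also explains why an accurate oracle shortens the planning horizon: shaping leaves little cost in the tails that truncation discards.

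## Appendix A: Proof of Theorem 3.1

*Proof.* Put $B=2\gamma^k\epsilon/(1-\gamma^k)$. The states are $x$, where the process starts, and $z$, which is absorbing and has cost zero. At $x$ the learner may *stay* at cost $(1-\gamma)B$ or *leave* for $z$ at cost zero. Thus $V^*=0$. Set $\hat V^e(x)=-\epsilon$ and $\hat V^e(z)=\epsilon$.

From $x$, staying for all $k$ steps has score $(1-\gamma^k)B-\gamma^k\epsilon=\gamma^k\epsilon$. Every other trajectory has nonnegative costs and $s_k=z$, so its score is at least $\gamma^k\epsilon$. From $z$, all policies have the same score. Hence the policy $\hat\pi$ that always stays minimizes Eq. (2) at both states, and $J(\hat\pi)-J(\pi^*)=B$. ∎

*Remark.* To see that a stationary minimizer need not exist, take $k=2$, change the cost of staying to $\gamma\epsilon$, and add a state $w$ that moves to $x$ at cost zero, with $\hat V^e(w)=\epsilon$. From $w$, staying at $x$ scores $0$ and leaving scores $\gamma^2\epsilon$, so a minimizer must stay with probability one. From $x$, leaving at once scores $\gamma^2\epsilon$, while every trajectory that begins by staying scores at least $\gamma\epsilon$. A minimizer there must leave with probability one.

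## Appendix B: Proof of Theorem 3.2

*Proof.* By the Markov property, the first $k$ steps of a policy $\pi$ have expected discounted cost $V^\pi(s)-\gamma^k\,\mathbb E^\pi_s[V^\pi(s_k)]$. With $W^\pi=V^\pi-\hat V^e$, Eq. (2) therefore reads

$$
D^\pi(s)=W^\pi(s)-\gamma^k\,\mathbb E^\pi_s\big[W^\pi(s_k)\big].
$$

Let $L$ be the maximum of $W^{\hat\pi}-W^{\pi^*}=V^{\hat\pi}-V^*$, and let $s$ attain it. Since $|W^{\pi^*}|\le\epsilon$, we have $W^{\hat\pi}\le L+\epsilon$ everywhere. Rearranging the hypothesis $D^{\hat\pi}(s)\le D^{\pi^*}(s)$ gives

$$
L\;\le\;\gamma^k\Big(\mathbb E^{\hat\pi}_s\big[W^{\hat\pi}(s_k)\big]-\mathbb E^{\pi^*}_s\big[W^{\pi^*}(s_k)\big]\Big)\;\le\;\gamma^k(L+2\epsilon).
$$

Hence $J(\hat\pi)-J(\pi^*)\le L\le 2\gamma^k\epsilon/(1-\gamma^k)$. ∎
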